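\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Private Information Retrieval with Compressed Private Side Information: Storage versus Download}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval from $N$ servers that replicate $K$ messages, where any $T<N$ servers may collude. The user has had access to $M<K$ messages, and has stored a privately keyed function of them whose size is $\alpha$ messages. Both the demand and the identities of the $M$ messages must be hidden. Kazemi, Karimi, Heidarzadeh, and Sprintson showed that one random linear combination ($\alpha=1$) is as useful as all $M$ messages when the demand is not among them, the servers do not collude, and the field is large. We ask how much storage is really needed.

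For demands outside the $M$ messages, we determine the optimal download for every $\alpha$, over all storage functions and all one-round protocols. With $\rho=T/N$ and $\Psi_t=1+\rho+\dots+\rho^{t-1}$, it equals $\max\{\Psi_K-\alpha\Psi_M,\Psi_{K-M}\}$. The least storage that is worth all $M$ messages is therefore exactly $\rho^{K-M}$ of one message. A random linear hash with matrix coefficients attains it over every field.

We prove three further results. Without collusion and over suitable extension fields, an exponentially small part of a combination with scalar coefficients reduces the effective number of messages to $K-M+\log_N(K-M)$. For unrestricted demands and $M\ge2$, we find the exact tradeoff for hashes of at most one message, and the exact storage needed to match $M$ uncoded messages. For demands among the $M\geq 2$ messages, a hash of one message reduces the effective number of messages to $(K-M)/2+O(1)$, uniformly in all parameters with $T\le N/2$.
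\end{abstract}

\section{Introduction}
Private Information Retrieval (PIR) allows a user to read one of $K$ messages from $N$ replicated servers without disclosing which one~\cite{chor}. When any $T$ servers may collude, the optimal download per desired symbol is $\Psi_K=1+\rho+\dots+\rho^{K-1}$, where $\rho=T/N$~\cite{sj,sjt}.

Side information lowers this cost. Suppose that the user knows $M$ messages, demands another one, and must hide all $M+1$ indices. The optimal download is then $\Psi_{K-M}$, as shown in~\cite{kadhe} for one server and in~\cite{cwj} in general. Heidarzadeh, Kazemi, and Sprintson~\cite{hks} found that, with one server and a large field, a single random linear combination of the $M$ messages does equally well. Kazemi, Karimi, Heidarzadeh, and Sprintson~\cite{kkhs} extended this to $N$ non-colluding servers by means of private computation~\cite{pc}. For a demand that appears in the combination, they achieved the download $\Psi_{K-M+1}$ and left its optimality open.

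These results cut the user's storage from $M$ messages to one, which raises the question of how far it can be cut. Lu and Jafar~\cite{lj} showed that, with one server and a demand outside the combination, no part of the combination can be discarded without losing capacity. Wei and Ulukus~\cite{wu} solved a multi-server problem in which the user stores prefixes of the $M$ messages, and there the download reaches $\Psi_{K-M}$ only when everything is stored. Caches drawn from the whole database, either public or uncoded, were studied in~\cite{tandon,wbu}. To our knowledge, the tradeoff for coded storage of a private set of messages has not been determined for multiple servers.

\subsection{Main Contributions}
We let the user store an arbitrary function of the $M$ messages and of a private key, chosen before the demand is known. Theorem~\ref{t1} gives the whole storage--download tradeoff for demands outside the $M$ messages. The full benefit of the $M$ messages is obtained exactly when the storage is at least $\rho^{K-M}$ messages. The optimal storage function is a random linear hash, that is, a combination whose coefficients are matrices.

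Theorem~\ref{t2} treats the scalar combination of~\cite{kkhs} itself, without collusion and over extension fields. An exponentially small part of it gives the optimal effective number of messages up to a logarithmic term. Theorems~\ref{t3} and~\ref{t4} treat demands that may, or must, lie among the $M$ messages.

The hash protocols use several known ideas: random precoding and MDS-coded interference~\cite{sjt}, the indexing of queries by vectors with a prescribed sum~\cite{tsc}, and the compression of answers by an MDS code~\cite{cwj}. In fact, the decoder of~\cite{cwj} reads only $\rho^{K-M}\Psi_M$ messages' worth of its side information. This is already exponentially small, and it exceeds the optimum by the factor $\Psi_M$, which tends to $M$ as $\rho\to1$. The new step is to compress the answers so that their interference stays aligned across servers, without showing the alignment to colluding servers. One hash then serves all the servers at once. The scalar protocol needs a different idea: it runs the GRS scheme of~\cite{hks} over many subfields simultaneously.

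The converse follows the induction of~\cite{sj,sjt} and charges the stored symbols once per step. A similar charge, and a threshold $N^{-K}$, appear in the work of Wang and Ulukus on symmetric PIR with user-side randomness~\cite{wang}.

\section{Problem Formulation}
Let $[K]=\{1,\dots,K\}$ and $\bar U=[K]\setminus U$. Entropies are in base $q$. Throughout, $1\le T<N$, $1\le M\le K-1$, and
\[
r=K-M,\qquad \rho=\frac TN,\qquad \Psi_t=\frac{1-\rho^t}{1-\rho}\quad\text{for real }t\ge0 .
\]
A download of $\Psi_t$ is said to correspond to $t$ \emph{effective messages}.

Each server stores $X=(X_1,\dots,X_K)$, where the $X_k$ are independent and uniform on $\F_q^L$. The side information index set $S$ is a uniform $M$-subset of $[K]$. Given $S$, the demand index $W$ follows one of three models:
\begin{itemize}
\item Model I: $W$ is uniform on $\bar S$;
\item Model II: $W$ is uniform on $S$;
\item Model III: $W$ is uniform on $[K]$.
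\end{itemize}
The first two are the models of~\cite{kkhs}, and the third is that of~\cite{wu}. The pair $(W,S)$ is independent of $X$.

The user first draws a private \emph{key} $C$, which is independent of $(W,X)$ given $S$, and stores $Y=f(S,C,X_S)$. The \emph{storage} is $\alpha$ if $f$ takes at most $q^{\alpha L}$ values. As with the coefficients in~\cite{kkhs,lj}, the key is not counted. Each of our protocols can be repeated on many blocks with the same key and queries, which makes the key negligible. Two kinds of storage are of special interest.
\begin{itemize}
\item A \emph{hash} is $Y=\sum_{j\in S}C_jX_j$, where the $C_j$ are independent and uniform among the $\ell\times L$ matrices of rank $\ell$, and $\ell\le\min\{\alpha,1\}L$.
\item The \emph{scalar combination} of~\cite{kkhs} is $Y_0=\sum_{j\in S}c_jX_j$, where the $c_j$ are independent and uniform on $\F_q^\times$.
\end{itemize}

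The queries $Q=(Q_1,\dots,Q_N)$ are a stochastic function of $(W,S,C,Y)$, so they may depend on the stored values. Server $n$ returns an answer $A_n$ that is a function of $(Q_n,X)$. Write $A=(A_1,\dots,A_N)$. The \emph{recoverability} and \emph{$(W,S)$-privacy} conditions are
\[
H(X_W\mid A,Q,Y,C,W,S)=0,\qquad I(W,S;Q_\cT,A_\cT,X)=0\quad\text{for every set $\cT$ of $T$ servers}.
\]
The \emph{download} is $D=\frac1L\sum_nH(A_n|Q_n)$, the inverse of the rate. Our protocols have answers of fixed length, and we count that length in full.

For a given field, $D_{\rm I}(\alpha)$, $D_{\rm II}(\alpha)$, and $D_{\rm III}(\alpha)$ denote the infimum of $D$ in the three models, over all $L$, all storage functions of size $\alpha$, and all protocols. A superscript $\mathrm h$ means that the storage must be a hash.

\section{Main Results}
Theorems~\ref{t1} and~\ref{t2} concern Model I and are proved in Sections~\ref{s1} and~\ref{s2}. Theorems~\ref{t3} and~\ref{t4} are proved in Section~\ref{s3}.

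\begin{theorem}\label{t1}
For every field $\F_q$ and every $\alpha\ge0$,
\[
D_{\rm I}(\alpha)=D^{\rm h}_{\rm I}(\alpha)=\max\{\Psi_K-\alpha\Psi_M,\ \Psi_{K-M}\}.
\]
In particular, $D_{\rm I}(\alpha)=\Psi_{K-M}$ if and only if $\alpha\ge\rho^{K-M}$.
\end{theorem}

Below the threshold, each stored symbol saves $\Psi_M$ downloaded symbols. Neither nonlinear storage nor queries that depend on the stored values can do better. In the example of~\cite{kkhs}, where $(N,T,K,M)=(2,1,4,2)$, a quarter of a message is necessary and sufficient for the rate $2/3$.

\begin{theorem}\label{t2}
Consider Model I with $T=1$, and let $\alpha_0=\bigl(1+(N-1)rN^{r-1}\bigr)^{-1}$. Every prime has a power $q$ with the following property. For every $\varepsilon>0$ there are a message length and a protocol in which the user stores only a keyed function of the scalar combination $Y_0$, of size at most $\alpha_0+\varepsilon$, and
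\[
D\le\frac{N}{N-1}(1-\alpha_0)+\varepsilon\le\Psi_{r+\log_Nr}+\varepsilon .
\]
\end{theorem}

Here $\alpha_0\le N^{-r}$. By Theorem~\ref{t1}, no storage of size $\alpha_0$ has a download below $\frac N{N-1}(1-\alpha_0-N^{-K})$. The protocol is thus asymptotically optimal for its storage as $M\to\infty$ with $r$ fixed. As in~\cite{lj}, the field is an extension field, whereas~\cite{kkhs} takes $q$ prime.

\begin{theorem}\label{t3}
Let $M\ge2$. For every field and $0\le\alpha\le1$,
\[
D^{\rm h}_{\rm III}(\alpha)=\max\{\Psi_K-\alpha\Psi_M,\ \Psi_{K-1}-\alpha\Psi_{M-2},\ \Psi_{r+1}\}.
\]
For arbitrary storage functions, the following hold:
\begin{enumerate}
\item $D_{\rm III}(\alpha)=\Psi_K-\alpha\Psi_M$ for $\alpha\le\rho^{r+1}/(1+\rho)$;
\item $0\le D_{\rm III}(\alpha)-(\Psi_{r+1}-\alpha/M)\le\rho^{r+1}/M$ for $\rho^{r+1}\le\alpha\le M\rho^r$;
\item $D_{\rm III}(\alpha)=\Psi_r$ if and only if $\alpha\ge M\rho^r$.
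\end{enumerate}
\end{theorem}

For $T=1$, storing prefixes gives $\Psi_K-(\alpha/M)\rho^r\Psi_M$~\cite{wu}. Keyed coding multiplies the initial slope by $MN^r$, and divides the storage needed for $\Psi_r$ by $N^r$.

\begin{theorem}\label{t4}
Let $M\ge2$. For every field, $D_{\rm II}(\alpha)=D^{\rm h}_{\rm II}(\alpha)=(1-\alpha)\Psi_K$ for $\alpha\le\rho^{r+1}/(1+\rho^{r+1})$. Moreover,
\[
\frac{\rho^{r/2+1}}{1+\sqrt\rho}\ \le\ 1-(1-\rho)D^{\rm h}_{\rm II}(1)\ \le\ \rho^{\lfloor r/2\rfloor+1}.
\]
\end{theorem}

If $T\le N/2$, the effective number of messages for a hash of one message is therefore between $\lfloor r/2\rfloor+1$ and $r/2+2$. The protocol of~\cite{kkhs}, which uses the scalar combination, gives $r+1$. Theorem~\ref{t4} needs matrix coefficients, so it does not settle the scalar problem posed there.

\section{The Model I Problem}\label{s1}

\subsection{Converse}
For $U\subseteq[K]$, define
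\[
g(U)=\frac1{\rho L}\,\mathbb E_\cT\, H(A_\cT\mid Q_\cT,X_{\bar U}),\qquad g_t=\min_{|U|=t}g(U),
\]
where $\cT$ is a uniform set of $T$ servers. The function $g$ is nondecreasing, $g(\emptyset)=0$, and $g([K])\le D$. By privacy, $g(U)$ is unchanged if we condition on any admissible value of $(W,S)$.

Fix such a value, and let $R=(C,Y,Q)$. The variable $R$ depends on $X$ only through $(C,Y)$, and $C$ is independent of $X$. Hence
\begin{equation}\label{eR}
I(X;R)\le I(X;Y|C)\le\alpha L,\qquad I(X_{\bar S};R\mid X_S)=0 .
\end{equation}

\begin{lemma}\label{lc}
In every model, if $W\in U'\subseteq U$, then
\[
g(U)\ge1+\rho\,g(U\setminus U')-\frac1L\Bigl[I(X_W;R\mid X_{\bar U})+I(X_{U\setminus U'};R\mid X_{\bar U\cup U'})\Bigr].
\]
\end{lemma}

\begin{proof}
Conditioning on $R$, Han's inequality, and recoverability give
\[
Lg(U)\ge H(A\mid R,X_{\bar U})=L-I(X_W;R\mid X_{\bar U})+H(A\mid R,X_{\bar U},X_W).
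\]
Put $X'=X_{\bar U\cup U'}$. For every $\cT$, the last term is at least
\[
H(A_\cT\mid R,X')=H(A_\cT\mid Q_\cT,X')-I(A_\cT;R\mid Q_\cT,X').
\]
The answers $A_\cT$ are a function of $(Q_\cT,X)$, and $Q_\cT$ is part of $R$. The subtracted term is therefore at most $I(X_{U\setminus U'};R\mid Q_\cT,X')\le I(X_{U\setminus U'};R\mid X')$. Averaging over $\cT$ proves the lemma.
\end{proof}

Take $U'=\{W\}$. The bracket becomes $I(X_U;R\mid X_{\bar U})$. By~\eqref{eR}, it is at most $\alpha L$, and it vanishes if $S\cap U=\emptyset$. In Models I and III, such an $S$ can be chosen whenever $|U|\le r$. Thus
\begin{align}
g_t&\ge1-\alpha+\rho g_{t-1}&&(1\le t\le K,\ \text{all models}),\label{ea}\\
g_t&\ge1+\rho g_{t-1}&&(1\le t\le r,\ \text{Models I and III}).\label{eb}
\end{align}
In Models I and III, \eqref{eb} gives $D\ge g_r\ge\Psi_r$. Applying~\eqref{ea} a further $M$ times gives
\[
D\ge(1-\alpha)\Psi_M+\rho^M\Psi_r=\Psi_K-\alpha\Psi_M .
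\]
This is the converse of Theorem~\ref{t1}.

\subsection{From Designs to Protocols}
Let $\F$ be a finite extension of $\F_q$, taken as large as needed. A \emph{design} has fixed matrices $B_{n,k}$ over $\F$, each with $e$ columns. For every admissible $(W,S)$, it also has matrices $\Gamma_{n,k}\in\F^{e\times L}$, and matrices $E_j\in\F^{\ell\times L}$ of rank $\ell$ for $j\in S$. We require two properties.
\begin{itemize}
\item[(D1)] For every $k$ and every set $\cT$ of $T$ servers, the $Te$ rows of the $\Gamma_{n,k}$, $n\in\cT$, are linearly independent.
\item[(D2)] For $z_1,\dots,z_K\in\F^L$, the $N$ answers $\sum_kB_{n,k}\Gamma_{n,k}z_k$ and the sum $\sum_{j\in S}E_jz_j$ determine $z_W$.
\end{itemize}

\begin{lemma}\label{ld}
A design yields a protocol over $\F_q$ with a hash of size $\ell/L$. Its download is at most the total length of the answers divided by $L$.
\end{lemma}

\begin{proof}
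Expanding $\F$ over $\F_q$ multiplies all lengths and ranks by the same factor, so we may assume $\F=\F_q$. The user draws invertible $L\times L$ matrices $P_k$ independently. For $k\notin S$, $P_k$ is uniform. For $j\in S$, it is uniform subject to $E_jP_j=C_j$. The map $P\mapsto E_jP$ is onto the matrices of rank $\ell$ and has fibers of equal size. Since $C_j$ is uniform, all the $P_k$ are independent and uniform, whatever $(W,S)$ is.

Server $n$ receives $(\Gamma_{n,k}P_k)_{k\in[K]}$ and returns $\sum_kB_{n,k}\Gamma_{n,k}P_kX_k$. By (D1), any $T$ servers together see $K$ independent uniform $Te\times L$ matrices of rank $Te$, independently of $X$. This proves privacy. With $z_k=P_kX_k$ we have $Y=\sum_{j\in S}E_jz_j$, so (D2) gives recoverability.
\end{proof}

A direct sum of designs is a design. Hence rational convex combinations of their pairs $(\alpha,D)$ are achievable with a hash.

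\subsection{Achievability}
Label the servers by $\Z_N$. Let $Z=\{0,\dots,T-1\}\subset\Z_N$, $\Omega=\Z_N^K$, and $d=N^K$. Fix $d$ distinct evaluation points. For $1\le s\le K$, let $\cK_s\subseteq\F^\Omega$ be the Reed--Solomon code of dimension $\rho^sd$ on these points, so that $\cK_K\subseteq\cK_s$. Let $G$ be an $N\times T$ matrix, any $T$ of whose rows $G_n$ are independent. The message length is $L_0=(1-\rho)d^2$.

\medskip
\noindent\textbf{The Aligned Compression design $\cD_s$:}

\textit{\textbf{Step 1} (the answers):} For $x,u\in\Omega$, message $k$ is \emph{absent} at $(x,u)$ if $x_k+u_k\in Z$, and \emph{present} otherwise. Server $n$ handles every $x$ with $\sum_kx_k=n$. For each such $x$ it forms the vector $v_x\in\F^\Omega$ given by
\[
v_x(u)=\sum_{k\text{ present at }(x,u)}a_k(x,u),
\]
and returns its syndrome with respect to $\cK_s$. The $a_k(x,u)$ are linear forms in $z_k$, and they are the $e=L_0/N$ rows of $\Gamma_{n,k}$. This step defines the $B_{n,k}$ and does not involve $(W,S)$.

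\textit{\textbf{Step 2} (the forms):} The $L_0$ forms $a_W(x,u)$ are the distinct coordinates of $z_W$. Partition the vectors $x$ into \emph{lines}, each consisting of $N$ vectors that differ only in coordinate $W$. A line $\lambda$ contains one vector of each server, and the presence of a message $k\ne W$ at $u$ is the same throughout $\lambda$. To each pair $(\lambda,u)$ at which $k$ is present, assign a column $b_k(\lambda,u)$ of $T$ unused coordinates of $z_k$. Set $a_k(x,u)=G_nb_k(\lambda,u)$, where $x\in\lambda$ belongs to server $n$. This uses $Te\le L_0$ coordinates of $z_k$.

For a fixed line, let $V$ be the $N\times\Omega$ array whose rows are the $v_x$. Then
\begin{equation}\label{eV}
V=G\Phi+\Xi .
\end{equation}
Column $u$ of the $T\times\Omega$ array $\Phi$ is the sum of the $b_k(\lambda,u)$ over the present $k\ne W$. The array $\Xi$ holds the coordinates of $z_W$, and has $T$ prescribed zeros in each column.

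\textit{\textbf{Step 3} (the stored symbols):} Let $J\subseteq[K]\setminus\{W\}$ satisfy either $|J|=K-s$ or $|J|=K-s+1\ge2$. For each line, let $\Omega^*$ be the set of columns in which all messages outside $J\cup\{W\}$ are absent. In the second case, require in addition that $\sum_{j\in J}u_j\in Z$. Restrict each row of $\Phi$ to $\Omega^*$, and take its syndrome with respect to the punctured code $\cK_s|_{\Omega^*}$. Let $y$ be the list of these syndromes over all rows and lines.

\medskip
\noindent\textbf{Example 1.} The following small protocol shows the principle. Let $N=2$, $T=1$, $K=3$, $M=2$, and let the messages have two bits each. For $S=\{2,3\}$, the user stores the single bit $b+c$, where $b$ and $c$ are random nonzero linear forms in $X_2$ and $X_3$. The user picks a random basis $a_1,a_2$ of forms in $X_1$, and requests $a_1+b+c$ from one server and $a_2+b+c$ from the other. Each server sees three independent uniform nonzero forms. The same stored bit decodes both answers, so $D=1$ and $\alpha=1/2$.

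\begin{lemma}\label{lm}
The construction has the following properties.
\begin{enumerate}
\item[(a)] It satisfies (D1), and its answers have total length $\Psi_sL_0$.
\item[(b)] $y=\sum_{j\in J}E_jz_j$, where each $E_j$ has $\rho^sL_0$ rows and full row rank.
\item[(c)] The answers of $\cD_s$ and $y$ together determine $z_W$.
\item[(d)] The answers of $\cD_K$ alone determine $z_W$, and also the list $y$ for every choice of $s$ and $J$ in Step 3.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Any $T$ rows of $G$ are independent, and different pairs $(\lambda,u)$ use different coordinates. This gives (D1). There are $d$ syndromes, each of length $(1-\rho^s)d$.

(b) Put $c=\rho^sd$. In both cases of Step 3, $|\Omega^*|=c/\rho$, and each coordinate $u_k$ with $k\in J\cup\{W\}$ is uniformly distributed on $\Omega^*$. In every row of $V$, each such message is therefore absent from exactly $c$ columns of $\Omega^*$. Only messages in $J$ occur in $\Phi|_{\Omega^*}$. The punctured code is MDS of dimension $c$, so its parity-check matrix is invertible on the $|\Omega^*|-c$ columns where a given $j\in J$ is present. Hence $E_j$ is onto. The length of $y$ is $(d/N)\,T\,(c/\rho-c)=\rho^sL_0$.

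(c) The map $(\Phi,\Xi)\mapsto V$ in~\eqref{eV} is a bijection onto all $N\times\Omega$ arrays, when $\Phi$ is arbitrary and $\Xi$ is arbitrary apart from its prescribed zeros. Indeed, the $T$ entries of a column of $V$ at those zeros determine that column of $\Phi$.

By linearity, it suffices to show that $\Xi=0$ when all the answers and $y$ vanish. In that case the rows of $V$ lie in $\cK_s$, and there is an array $\Phi'$ with rows in $\cK_s$ that agrees with $\Phi$ on $\Omega^*$. The array
\[
V-G\Phi'=G(\Phi-\Phi')+\Xi
\]
has its rows in $\cK_s$ and equals $\Xi$ on $\Omega^*$. Each of its rows thus has at least $c$ zeros. A nonzero word of $\cK_s$ has at most $c-1$ zeros, so the array vanishes. The bijection gives $\Xi=0$.

(d) Part (c) with $s=K$ and $J=\emptyset$, for which $y=0$, gives the first claim. If the answers of $\cD_K$ vanish, it follows that $V=G\Phi$. The rows of $\Phi$ then lie in $\cK_K\subseteq\cK_s$, so every list $y$ vanishes.
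\end{proof}

The design $\cD_r$ with $J=S$ achieves $(\alpha,D)=(\rho^r,\Psi_r)$, and $\cD_K$ achieves $(0,\Psi_K)$. Since $\Psi_K-\Psi_r=\rho^r\Psi_M$, their direct sums achieve a dense set of points on the line $D=\Psi_K-\alpha\Psi_M$ for $0\le\alpha\le\rho^r$. This proves Theorem~\ref{t1}.

\section{The Model I Problem with Scalar Coefficients}\label{s2}
A scalar coefficient does not contain enough randomness for Lemma~\ref{ld}, so Theorem~\ref{t2} needs another protocol.

Fix a prime $p$. Choose $NK$ distinct primes $\pi_{i,a}\ge r$, for $i\in[K]$ and $a\in\Z_N$, and let $\delta$ be their product. Choose $\omega_{i,a}\in\F_{p^\delta}$ of degree $\pi_{i,a}$ over $\F_p$. Let $q=p^{\delta N}$, let $(\gamma_n)_{n\in\Z_N}$ be a basis of $\F_q$ over $\F_{p^\delta}$, and let $\Tr:\F_q\to\F_p$ be the trace.

For $u\in\Z_N^K$, the field $\F_{(u)}=\F_p(\omega_{1,u_1},\dots,\omega_{K,u_K})$ has degree $\delta_u=\prod_i\pi_{i,u_i}$. Let $\mathcal P_u$ be the space of polynomials of degree less than $r$ over $\F_{(u)}$. If $a\ne u_i$, then $\pi_{i,a}$ is coprime to $\delta_u$, so $\omega_{i,a}$ has degree $\pi_{i,a}\geq r$ over $\F_{(u)}$. Hence
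\begin{equation}\label{ez}
f\in\mathcal P_u,\quad f(\omega_{i,a})=0,\quad a\ne u_i\quad\Longrightarrow\quad f=0 .
\end{equation}
The protocol uses a public list of \emph{cells} $(u,\zeta)$ with $\zeta\in\F_q^L$. Each $u$ occurs in $m\delta/\delta_u$ cells, where $m$ is a large integer. The vectors $\zeta$ and the length $L$ are chosen in the proof below.

\medskip
\noindent\textbf{The Subfield protocol:}

\textit{\textbf{Step 1} (storage):} The user draws a uniform $(r-1)$-subset $O^*\subseteq[K]$ and an independent uniform $x\in\Z_N^K$. A cell is \emph{marked} if $u_i=x_i$ for all $i\in O^*$. For each marked cell, the user stores $\Tr(\mu\,\zeta\cdot Y_0)$ for $\mu$ in an $\F_p$-basis of $\F_{(u)}$.

\textit{\textbf{Step 2} (evaluation points):} Given $W$, let $O=\bar S\setminus\{W\}$. The user draws a permutation $\sigma$ of $[K]$ uniformly subject to $\sigma(O)=O^*$, and sets
\[
w_k=\omega_{\sigma(k),\,x_{\sigma(k)}}\quad(k\ne W),\qquad w_W^{(n)}=\omega_{\sigma(W),\,x_{\sigma(W)}+n},\qquad f_*(t)=\prod_{k\in O}(t-w_k).
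\]
All these points are distinct.

\textit{\textbf{Step 3} (queries):} As in~\cite{hks}, let $\beta_j=c_j/f_*(w_j)$ for $j\in S$. The user draws $\beta$ and the $\beta_k$, $k\in O$, independently and uniformly from $\F_q^\times$. Server $n$ receives $(\beta_k,w_k)_{k\in[K]}$, in which the pair for $W$ is $(\beta\gamma_n,w_W^{(n)})$.

\textit{\textbf{Step 4} (answers):} For every cell and every $f$ in an $\F_p$-basis of $\mathcal P_u$, each server returns
\[
\Tr\Bigl(\sum_k\beta_kf(w_k)\,\zeta\cdot X_k\Bigr).
\]

\begin{lemma}
For suitable $L$ and vectors $\zeta$, the Subfield protocol satisfies the privacy and recoverability conditions. As $m\to\infty$, its storage tends to $\alpha_0$, and the normalized length of its answers tends to $\frac N{N-1}(1-\alpha_0)$.
\end{lemma}

\begin{proof}
For every $(W,S)$, the permutation $\sigma$ is uniform and independent of $x$. Adding $n$ to one coordinate leaves $x$ uniform. Given $\sigma$ and $x$, the multipliers sent to one server are independent and uniform on $\F_q^\times$. The queries are also independent of $X$, so privacy holds.

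Fix a cell. The answers are $\F_p$-linear in $f$, so the user knows them for every $f\in\mathcal P_u$. Consider the tuples $(f_n)\in\mathcal P_u^N$ with $\sum_nf_n=\mu f_*$. Here $\mu=0$ for an unmarked cell. For a marked cell, $f_*\in\mathcal P_u$ and $\mu$ ranges over $\F_{(u)}$. Adding the answer of server $n$ for $f_n$, over all $n$, gives
\[
\Tr(\beta\theta\,\zeta\cdot X_W)+\Tr(\mu\,\zeta\cdot Y_0),\qquad\text{where }\ \theta=\sum_n\gamma_nf_n\bigl(w_W^{(n)}\bigr).
\]
The user knows the second term, and so learns the first.

The map $(f_n)\mapsto\theta$ is injective on these tuples. If $\theta=0$, then $f_n(w_W^{(n)})=0$ for all $n$, because the $\gamma_n$ are independent over $\F_{p^\delta}$. By~\eqref{ez}, $f_n=0$ for all servers but one. The remaining polynomial equals $\mu f_*$ and vanishes at a point that is not a root of $f_*$, so it is zero too. Thus $\theta$ ranges over an $\F_p$-space of dimension $(N-1)r\delta_u$, plus $\delta_u$ if the cell is marked. These dimensions add up to
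\[
\Lambda=m\delta\bigl((N-1)rN^K+N^{K-r+1}\bigr).
\]

Now draw the vectors $\zeta$ independently and uniformly. For a fixed nonzero $\xi\in\F_q^L$, the values $\zeta\cdot\xi$ are independent and uniform. The trace form is nondegenerate, so all the quantities $\Tr(\beta\theta\,\zeta\cdot\xi)$ vanish with probability $p^{-\Lambda}$. The number $n_0$ of possible values of $(W,S,O^*,x,\sigma,\beta)$ does not depend on $m$ or $L$. Take $L=\lfloor\log_q(p^\Lambda/n_0)\rfloor$. By the union bound, some fixed list of vectors $\zeta$ leaves no such $\xi$ in any of the $n_0$ cases. With that list, $X_W$ is always recovered.

Measured in elements of $\F_p$, a message has length $\Lambda-O(1)$. The storage is $m\delta N^{K-r+1}=\alpha_0\Lambda$, and the answers have total length $m\delta rN^{K+1}=\frac N{N-1}(1-\alpha_0)\Lambda$.
\end{proof}

Since $\alpha_0\ge N^{-r}/r$, we have $\frac N{N-1}(1-\alpha_0)\le\Psi_{r+\log_Nr}$. This proves Theorem~\ref{t2}.

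\section{The Model II and Model III Problems}\label{s3}
In this section $M\ge2$.

\subsection{Converse}
A hash and its key are jointly independent of $X_{[K]\setminus\{j\}}$ for each $j\in S$, and hence so is $R$. Suppose that $W\in U\cap S$ and $|U\cap S|\ge2$, and apply Lemma~\ref{lc} with $U'=U\cap S$. The first term in the bracket vanishes by this independence, and the second by~\eqref{eR}. Choosing $|U\cap S|=2$, or $U=[K]$, we obtain for hashes in Models II and III
\begin{equation}\label{eh}
g_t\ge1+\rho g_{t-2}\quad(2\le t\le r+2),\qquad D\ge1+\rho g_r .
\end{equation}

In Model II, \eqref{eh} gives $D\ge\Psi_{\lfloor r/2\rfloor+1}$ for hashes, and~\eqref{ea} gives $D\ge(1-\alpha)\Psi_K$ for all storage functions. This is the converse of Theorem~\ref{t4}.

In Model III, Section~\ref{s1} showed that $D\geq g_r\ge\Psi_r$ and $D\ge\Psi_K-\alpha\Psi_M$. For hashes, \eqref{eh} gives $D\ge g_{r+2}\ge\Psi_{r+1}$. Applying~\eqref{ea} a further $M-2$ times gives $D\ge\Psi_{K-1}-\alpha\Psi_{M-2}$.

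For an arbitrary storage function in Model III, fix $S$. The law of $(X,C,Y)$ does not depend on $W$, and $\sum_{j\in S}I(X_j;C,Y)\le I(X;C,Y)\le\alpha L$. Some $W\in S$ therefore has $I(X_W;R)\le\alpha L/M$. Lemma~\ref{lc} with $U=[K]$ and $U'=S$ gives $D\ge\Psi_{r+1}-\alpha/M$. This completes the converse of Theorem~\ref{t3}.

\subsection{Achievability of the Exact Tradeoffs}
When $W\in S$, a design must also specify $E_W$.

\begin{lemma}\label{lw}
Let $W\in S$ and $y=\sum_{j\in S\setminus\{W\}}E_jz_j$, where the $E_j\in\F^{\ell\times L}$ have rank $\ell$. Suppose that the answers determine $F_1z_W+F_2y$, where $[F_1\ F_2]$ has $L$ rows and rank $L$. If $\F$ is large enough, then (D2) holds for some $E_W$ of rank $\ell$.
\end{lemma}

\begin{proof}
With $E_Wz_W+y$, the user obtains $(F_1-F_2E_W)z_W$. The images of $F_1$ and $F_2$ span $\F^L$. Hence there is a matrix $E$ such that $F_2E$ maps $\ker F_1$ onto a complement of the image of $F_1$, and vanishes on a complement of $\ker F_1$. For this $E$, the matrix $F_1-F_2E$ is invertible. Thus $\det(F_1-F_2E)$ is a nonzero polynomial in the entries of $E$. Choose $E_W$ so that neither this polynomial nor a fixed $\ell\times\ell$ minor vanishes.
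\end{proof}

The design $\cD_K$ achieves $(0,\Psi_K)$ in every model. Four more points are needed.

\emph{Model III, $\alpha=\rho^{r+1}/(1+\rho)$.} Take the direct sum of $T$ copies of $\cD_r$ and $N$ copies of $\cD_K$. Here $L=(N+T)L_0$ and $\ell=T\rho^rL_0=N\rho^{r+1}L_0$. The download is $\Psi_K-\alpha\Psi_M$, which equals $\Psi_{K-1}-\alpha\Psi_{M-2}$ at this $\alpha$. For $W\notin S$, proceed as in Section~\ref{s1}.

For $W\in S$, apply Lemma~\ref{lm}(c) to $\cD_r$ with any $M$-set $J$ that avoids $W$. It shows that $\ell$ additional symbols would determine $z_W$. The answers alone therefore determine $L-\ell$ independent forms in $z_W$. By Lemma~\ref{lm}(d), with $s=r+1$ and $J=S\setminus\{W\}$, the copies of $\cD_K$ also determine a list $y$ of length $\ell$. Lemma~\ref{lw} now applies.

\emph{Model III, $\alpha=\rho^{r+1}$.} Use $\cD_{r+1}$, whose download is $\Psi_{r+1}$. For $W\notin S$, take $J=S$, which is the second case of Step 3. For $W\in S$, take $J=S\setminus\{W\}$. By Lemma~\ref{lm}(c), the answers determine $z_W+F_2y$ for some $F_2$, so Lemma~\ref{lw} applies.

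\emph{Model III, $\alpha=M\rho^r$.} Use $\cD_r$, but store the $M$ vectors $C_jX_j$ separately. For $W\notin S$, use their sum. For $W\in S$, the answers determine $z_W$ up to a subspace of dimension at most $\rho^rL_0$. Choose $E_W$ of full rank and injective on that subspace, and choose the other $E_j$ to be any matrices of full rank. The proof of Lemma~\ref{ld} applies unchanged, and the download is $\Psi_r$.

\emph{Model II, $\alpha=\rho^{r+1}/(1+\rho^{r+1})$.} Let $\ell=\rho^{r+1}L_0$ and $L=L_0+\ell$, and run $\cD_K$ on the first $L_0$ coordinates. By Lemma~\ref{lm}(d), with $s=r+1$ and $J=S\setminus\{W\}$, the answers determine $L_0$ coordinates of $z_W$ and a list $y$ of length $\ell$. Lemma~\ref{lw} applies, and the download is $(1-\alpha)\Psi_K$.

Convex combinations of consecutive points complete the proof of Theorem~\ref{t3} and of the first part of Theorem~\ref{t4}. For the segment that ends at $M\rho^r$, the two protocols are run independently on separate parts of the messages.

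\subsection{A Full-Size Hash in Model II}
We use a design meant for the larger collusion ratio $\sqrt\rho$, and give the messages outside $S$ only the protection that they need. The dimensions that this frees carry information about the hash.

Choose a rational $\tau\in[\rho,\sqrt\rho]$ and an integer $\nu\geq1$ such that $\tau N\nu$ is an integer. Put $N'=N\nu$, $T'=\tau N'$, and $T''=T\nu$, so that
\[
\tau T'\le T''\le T'.
\]
Each server plays $\nu$ servers of the design $\cD_{r+1}$ with parameters $(N',T')$. In this subsection, $\Omega$, $d$, $G$, and $\cK=\cK_{r+1}$ refer to those parameters. The message length is
\[
L=d^2\bigl(1-\tau^{r+1}-\rho(1-\tau^r)\bigr)\ \ge\ (1-\tau)d^2 .
\]
The forms for messages in $S$ are those of Step 2, and the surplus coordinates are left unused.

The forms for messages outside $S$ are changed as follows. Fix a line. For $O\subseteq\bar S$, let $\Omega_O$ be the set of columns in which the present messages of $\bar S$ are exactly those in $O$. Each $j\in S\setminus\{W\}$ is absent from a fraction $\tau$ of every $\Omega_O$. For $O\ne\emptyset$, choose a linear map $\Theta_O:\F^{T''|\Omega_O|}\to\F^{T'\times\Omega_O}$ whose composition with each of the following maps is onto:
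\begin{enumerate}
\item[(i)] left multiplication by any $T''$ rows of $G$;
\item[(ii)] restriction to the columns where $j$ is absent, for any $j\in S\setminus\{W\}$.
\end{enumerate}
These are finitely many surjections onto spaces of dimension at most $T''|\Omega_O|$, so such a map exists over a large field. For each $k\in O$, let $(b_k(\lambda,u))_{u\in\Omega_O}$ be the image under $\Theta_O$ of unused coordinates of $z_k$. Any $T$ real servers play $T''$ servers of the design, so (i) preserves (D1).

Let $\Theta$ be the direct sum of the images of the $\Theta_O$. It has dimension $T''(1-\tau^r)d$ and contains the whole contribution of $z_{\bar S}$ to $\Phi$. Let $y$ list, over all lines, the class of $\Phi$ modulo $\cK^{T'}+\Theta$, where $\cK^{T'}$ is the space of arrays with rows in $\cK$. Then $y=\sum_{j\in S\setminus\{W\}}E_jz_j$ for some matrices $E_j$.

Each $E_j$ is onto. To see this, take any array. Subtract an element of $\cK^{T'}$ to clear the $\tau^{r+1}d=\dim\cK$ columns of $\Omega_\emptyset$ where $j$ is absent. By (ii), an element of $\Theta$ then clears all other columns where $j$ is absent. The remaining array is produced by a suitable $z_j$.

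The answers determine the class of $V$ modulo $\cK^{N'}+G\Theta$. By~\eqref{eV}, this class is a linear function of $(\Xi,y)$. That function is onto the quotient space, because $(\Phi,\Xi)\mapsto V$ is onto. Summed over the $d/N'$ lines, these quotient spaces have dimension at least
\[
\frac d{N'}\Bigl(N'(1-\tau^{r+1})d-T''(1-\tau^r)d\Bigr)=L .
\]
Lemma~\ref{lw} therefore supplies $E_W$. Extend every $E_j$, $j\in S$, to an invertible matrix by adding rows. Lemma~\ref{ld} gives
\[
D^{\rm h}_{\rm II}(1)\le\frac{1-\tau^{r+1}}{1-\tau^{r+1}-\rho(1-\tau^r)},
\qquad\text{that is,}\qquad
1-(1-\rho)D^{\rm h}_{\rm II}(1)\ge\frac{\rho\tau^r(1-\tau)}{1-\rho-\tau^r(\tau-\rho)} .
\]
The last denominator is at most $1-\rho$. Letting $\tau\to\sqrt\rho$ gives the bound $\rho^{r/2+1}/(1+\sqrt\rho)$, which proves Theorem~\ref{t4}.

\section{Conclusion}
For demands outside the side information set, we determined the tradeoff between storage and download in multi-server PIR with private side information. A hash of $(T/N)^{K-M}$ of one message is worth all $M$ messages, and no smaller storage is. Without collusion and over suitable extension fields, a scalar combination can be compressed to the same extent at the cost of $\log_N(K-M)$ effective messages. We also determined the tradeoff for hashes under unrestricted demands, and showed that a full-size hash containing the demand roughly halves the effective number of messages when $T\le N/2$.

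We have not determined the least part of a scalar combination that attains $\Psi_{K-M}$ when $K-M\ge2$, the full tradeoff for arbitrary storage in Models II and III, or the exact capacity of Model II with a hash or a scalar combination of one message.

\end{document}
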